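# Fast Procrustes Matching via Small Tensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procrustes matching is a basic model of unsupervised embedding alignment. Two clouds of $n$ Gaussian points in $\mathbb R^d$ are $\rho$-correlated after an unknown rotation and an unknown permutation, and the goal is to find both. Niu, Schramm and Xu recently gave a polynomial-time algorithm for $d\ge\operatorname{polylog} n$ and $\rho^4>\alpha$, where $\alpha\approx0.338$ is Otter's constant. We ask whether the problem can be solved in about the time it takes to read the input.

For $\rho^4>0.26$ and every $d\gg\log n$, we recover the permutation exactly in time $\widetilde O(nd)+O(n^{1.17})$. This is nearly linear once $d\ge n^{0.17}$. The second term is the cost of nearest-neighbor search: for $1\ll d\ll n$, we estimate the rotation itself in time $\widetilde O(nd)$. If $d=n^{o(1)}$, then at *every* constant correlation we find the rotation in almost linear time and the permutation in subquadratic time.

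## 1 Introduction

Embeddings of the same objects that were trained separately often agree up to a change of basis. Aligning them without labeled pairs means finding a rotation and a matching together [GJB19]. In the standard model of this task we observe

$$x_1,\dots,x_n\sim N(0,I_d),\qquad y_{\pi(i)}=Q\big(\rho x_i+\sqrt{1-\rho^2}\,z_i\big),$$

where all the $x_i$ and $z_i$ are independent standard Gaussian vectors. The permutation $\pi$ and the orthogonal matrix $Q$ are unknown. How quickly can we recover them?

Either unknown is easy to find given the other. Given $\pi$, the cross-covariance estimates $Q$ when $d\ll n$. Given $Q$, exact recovery at a fixed $\rho<1$ requires $d=\Omega(\log n)$ [DCK19]. For $d\gg\log n$, locality-sensitive hashing achieves it in about $n^{2/(1+\rho)}$ steps after dimension reduction [AR15].

With both unknown and $d\gg\log n$, early guarantees needed $\rho=1-o(1)$. Niu, Schramm and Xu [NSX26] reached constant correlation by comparing weighted tree counts. Their algorithm runs in polynomial time when $d\ge\operatorname{polylog}n$ and $\rho^4>\alpha$, that is, for $\rho$ above roughly $0.763$. For a large collection of embeddings, however, even looking at all $n^2$ pairs is too expensive. We know of no earlier algorithm that works at constant correlation in subquadratic time.

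Throughout, $\rho\in(0,1]$ is fixed and known, and constants may depend on it. We write $a\ll b$ for $a/b\to0$ as $n\to\infty$, and $\widetilde O$ hides a factor $(\log n)^{C(\rho)}$. Arithmetic and sampling have unit cost. "With high probability" means $1-o(1)$, for every $\pi$ and $Q$.

**Designing a fast algorithm.** The tree-counting method [MWXY23] gives each candidate pair a score and bounds its error by Chebyshev's inequality. To rule out $n^2$ false pairs, the signal must exceed $n$ standard deviations. The signal and the cost of counting both grow exponentially with the size of the trees. So the trees need $\Theta(\log n)$ edges, and the running time is a large polynomial.

A score with exponential tails would need only about $\log n$ standard deviations. Then $O(\log\log n)$ edges would suffice, at polylogarithmic overhead. We build such a score in two steps.

**Step 1: Find a weak alignment.** From each cloud separately, we compute a few vectors in $\mathbb R^d$ that rotate along with the cloud. Each vector is a small tensor network in the data. Pairing the vectors of the two clouds gives a low-rank matrix $M$ with

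$$\|M\|_F\le1,\qquad \langle M,Q\rangle\ge\log^2n,\tag{1}$$

provided $d$ exceeds a power of $\log n$. This can be a very poor estimate, since $M=Q/\sqrt d$ would give $\sqrt d$. Our networks are trees with loops attached. The loops record the lengths of the points. They are cheap to evaluate, and they take us below Otter's constant.

**Step 2: Score held-out points.** If $x_i$ and $y_j$ were independent of $M$, the score $y_j^\top Mx_i$ would have exponential tails, and (1) would identify all true pairs. We cannot split the two clouds consistently, because we do not know $\pi$. Instead we make $O(\log n)$ uncoordinated splits and let any one of them reject a pair. Testing $\widetilde O(nd)$ pairs then yields enough matches to estimate $Q$, and hashing finds the rest.

**Theorem 1.1 (Matching).** *Fix $\rho$ with $\rho^4>0.26$, and fix $\varepsilon>0$. For $d\gg\log n$, one can recover $\pi$ exactly with high probability in time*
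$$\widetilde O(nd)+O\big(n^{2/(1+\rho)+\varepsilon}\big).$$

The condition holds for $\rho\ge0.715$, and it implies $2/(1+\rho)<1.17$. The second term is not needed to find the rotation.

**Theorem 1.2 (Rotation).** *Fix $\rho$ with $\rho^4>0.26$. For $1\ll d\ll n$, one can compute in time $\widetilde O(nd)$ a matrix $\widehat Q$ with $\|\widehat Q-Q\|_{\rm op}=o(1)$ with high probability. It is returned as a product of two matrices with at most $nd$ entries each.*

This includes dimensions $d\ll\log n$, where exact matching is impossible for $\rho<1$.

**Smaller correlations.** Networks with cycles are far more numerous than trees. Using them removes the threshold on $\rho$, at the price of a worse dependence on $d$.

**Theorem 1.3 (Every correlation).** *For every fixed $\rho>0$ there is a constant $C$ such that the conclusions of Theorems 1.1 and 1.2 hold with $\widetilde O(nd)$ replaced by $\widetilde O(nd^3+d^C)$.*

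Thus for $d=n^{o(1)}$ the rotation costs $n^{1+o(1)}$. For $d$ up to a small power of $n$, matching takes no longer than hashing with the rotation known. Table 1 collects the bounds.

| Algorithm | Correlation | Dimension | Time for exact recovery |
|---|---|---|---|
| Hashing, given $Q=I$ | any $\rho>0$ | $d\gg\log n$ | $\widetilde O(nd)+O(n^{2/(1+\rho)+\varepsilon})$ |
| [NSX26] | $\rho^4>\alpha\approx0.338$ | $d\ge\operatorname{polylog}n$ | polynomial |
| Theorem 1.1 | $\rho^4>0.26$ | $d\gg\log n$ | $\widetilde O(nd)+O(n^{1.17})$ |
| Theorem 1.3 | any $\rho>0$ | $d\gg\log n$ | $\widetilde O(nd^3+d^C)+O(n^{2/(1+\rho)+\varepsilon})$ |

*Table 1: Guarantees at constant correlation.*

### 1.1 Related work

The statistical limits of Procrustes matching are studied in [WWXY22, EGMM24, NSX26, UG26]. The closest work to ours is [NSX26], which brought tree counts to this problem. Theorem 1.1 improves on its running time, its correlation threshold and its range of dimensions.

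Tree counts come from the literature on matching correlated Erdős–Rényi graphs. Mao, Wu, Xu and Yu [MWXY23] sum products of counts over exponentially many non-isomorphic trees. They evaluate the counts by color coding [AYZ95], following [HS17]. We use both ideas. Cheng, Wang and Ying [CWY26a, CWY26b] reach time $n^{2+o(1)}$ for graphs of polylogarithmic degree, using local tree tests that rely on sparsity. Huang, Jiao, Li and Li [HJLL26] go below Otter's threshold for geometric graphs by enlarging the counted family. Ding and Li [DL22] match Wigner matrices at every constant correlation, in polynomial time, by enumerating seeds and growing signatures from them.

The near-orthogonality of non-isomorphic tensor networks is developed for Gaussian tensors in [KMW24]. We prove the version we need for point clouds directly. Our last step is standard hashing [IM98], with the hash function of [ER08] and the exponent of [AR15].

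### 1.2 Future work

We do not claim that $0.26$ is optimal. When $d$ is comparable to $n$, we do not know whether every constant correlation can be handled in polynomial time with an exponent independent of $\rho$.

Our polylogarithmic factors are large, and they grow as $\rho^4$ approaches $0.26$. A practical algorithm would have to reduce them, and also handle data that are not isotropic.

## 2 Proof Overview

### 2.1 Weak Alignment

Let $m=\min(n,d)$. Step 1 is the following statement.

**Proposition 2.1 (Weak alignment).** *For every fixed $\rho>0$ there are constants $p\in(0,1)$ and $K\ge2$ with the following property. Put $W=nd$ if $\rho^4>0.26$, and $W=nd^3+d^K$ otherwise. Let $\ell\ge1$ be an integer with $K^\ell\le m$. Keep each of the $2n$ points independently with probability $p$.*

*Using only the kept points and fresh randomness, one can compute in time $O(K^\ell W)$ matrices $U,U'\in\mathbb R^{d\times D}$ with $D\le K^\ell$. With probability at least $1-K^\ell/m$, the matrix $M=U'U^\top$ satisfies*
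$$\|M\|_F\le1,\qquad\langle M,Q\rangle\ge2^\ell.\tag{2}$$

A network $H$ with $N$ edges gives a vector $u_H$ from the first cloud and a vector $u'_H$ from the second. Their inner product, after undoing $Q$, is at least of order $(p\rho)^{2N}$. Different networks give nearly orthogonal vectors of bounded length.

For a family of $D$ networks, the sum $\sum_Hu'_Hu_H^\top$ therefore has Frobenius norm $O(\sqrt D)$, and its inner product with $Q$ is $\Omega(D(p\rho)^{2N})$. So we need a family whose size grows faster than $\rho^{-4N}$. Trees with loops grow at least like $0.26^{-N}$. Networks of degree three can be made to grow at any exponential rate.

All the error terms in this calculation are at most $C^N/m$. Because $N$ is small, this crude bound suffices, whatever the ratio of $n$ to $d$.

### 2.2 From Weak Alignment to Exact Recovery

**Large dimension.** A true pair is scored only in splits that hold out both of its points. In every such split it is independent of $M$, so with high probability it is never rejected. A false pair can depend on $M$ through the partners of its two points. But some split holds out all four points, and that split rejects it.

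**Small dimension.** When $d$ is polylogarithmic, Proposition 2.1 gives only $\langle M,Q\rangle\ge d^c$. We amplify this by contracting the empirical Hermite tensors of order $k+1$ against $k$ copies of $M$. The signal becomes $d^{ck}$. The noise is $O(d^4)$ uniformly over $M$, with an exponent that does not depend on $k$. A large constant $k$ therefore reveals $Q$.

### 2.3 Organization of the Appendix

Appendix A lists standard facts, and Appendix B proves Proposition 2.1. Appendices C and D treat large and small dimensions. Appendix E gives the hashing step and proves the three theorems.

## References

[AR15] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

[CWY26a] J. Cheng, Z. Wang and L. Ying. Achieving almost exact recovery in almost quadratic time: rank-based graph matching via local tree correlation tests. arXiv:2607.09087.

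[CWY26b] J. Cheng, Z. Wang and L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

[DCK19] O. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[DL22] J. Ding and Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

[EGMM24] M. Even, L. Ganassali, J. Maier and L. Massoulié. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. *NeurIPS*, 2024.

[ER08] K. Eshghi and S. Rajaram. Locality sensitive hash functions based on concomitant rank order statistics. *KDD*, 2008.

[GJB19] E. Grave, A. Joulin and Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. *AISTATS*, 2019.

[HJLL26] D. Huang, A. Jiao, S. Li and Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675.

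[HS17] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[JSZ85] W. Johnson, G. Schechtman and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.*, 1985.

[KMW24] D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

[MWXY23] C. Mao, Y. Wu, J. Xu and S. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.

[NSX26] X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

[UG26] Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

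[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WWXY22] H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. *COLT*, 2022.

## A Background on Gaussian Polynomials

The Hermite tensor $h_k(x)\in(\mathbb R^d)^{\otimes k}$ is a sum over all collections of disjoint pairs of its $k$ slots. A collection of $j$ pairs contributes $(-1)^j$ times the tensor with $I_d$ on each pair and $x$ in every other slot. For example, $h_2(x)=xx^\top-I_d$. For orthogonal $Q$ we have $h_k(Qx)=Q^{\otimes k}h_k(x)$.

For a real random variable, $\|\cdot\|_q$ denotes the $L^q$ norm.

**Fact A.1 (Wick's formula [Jan97, Ch. 3]).** *Let $g_1,\dots,g_t$ be jointly Gaussian, each with law $N(0,I_d)$. Choose one entry of each $h_{k_j}(g_j)$, so that every slot names a coordinate of some $g_j$. The expected product of these entries is a sum over the perfect pairings of the slots that have no pair inside a single tensor. Each pairing contributes the product of the covariances of its paired coordinates.*

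**Fact A.2 (Hypercontractivity [Jan97, Ch. 5]).** *A polynomial $F$ of degree $r$ in jointly Gaussian variables satisfies $\|F\|_q\le q^{r/2}\|F\|_2$ for $q\ge2$. In particular, if $r=2$ then $\Pr[|F|>eq\|F\|_2]\le e^{-q}$.*

**Fact A.3 (Rosenthal's inequality [JSZ85]).** *For independent centered $\xi_i$ and $q\ge2$, with $C$ an absolute constant,*
$$\Big\|\sum_i\xi_i\Big\|_q\le Cq\Big[\Big(\sum_i\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum_i\|\xi_i\|_q^q\Big)^{1/q}\Big].$$

**Fact A.4 ([Ver18, Ch. 2 and 4]).**

*(a) Let $(g,g')$ be jointly Gaussian with standard marginals, and let $0<\eta\le1$. An average of $J$ independent copies of $gg'$ is within $\eta$ of its mean with probability at least $1-2e^{-c\eta^2J}$.*

*(b) Take $J\ge k$ independent samples from $N(0,\Sigma)$ in $\mathbb R^k$. With probability at least $1-2e^{-k}$, their empirical second moment is within $C\|\Sigma\|_{\rm op}\sqrt{k/J}$ of $\Sigma$ in operator norm.*

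## B Weak Alignment (Proposition 2.1)

**Setting.** The constructions in Appendices B–D commute with rotating either cloud, and their laws are unaffected by relabeling its points. In analyzing them we therefore assume $Q=I$ and $\pi=\mathrm{id}$.

### B.1 Patterns and their vectors

A *pattern* is a connected rooted multigraph, with loops allowed, together with one dangling edge at the root, called the *stem*. The stem consists of one half-edge, and every other edge consists of two. The degree of a vertex is its number of half-edges.

An isomorphism is a bijection of half-edges that carries vertices to vertices and edges to edges. It necessarily preserves the stem. We write $\operatorname{aut}(H)$ for the number of automorphisms.

Fix a family $\mathcal H$ of $D$ pairwise non-isomorphic patterns. Each has $v$ vertices and $N$ edges including the stem, so $v\le N$. All degrees are at most a constant $\Delta\ge2$.

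For an injection $\varphi:V(H)\to[n]$, place $h_{\deg a}(x_{\varphi(a)})$ on each vertex $a$, with one slot per half-edge. Contract along all edges except the stem. The result is a vector $H[x,\varphi]\in\mathbb R^d$.

To sum these vectors quickly we give them random weights. Let $\kappa=v!/v^v\ge e^{-v}$ and $R=\lceil1/\kappa\rceil$. Draw $R$ independent uniform colorings $[n]\to[v]$, and define

$$w(\varphi)=\mathbf 1\{\text{all points in the image of }\varphi\text{ are kept}\}\cdot\frac{\#\{\text{colorings injective on the image of }\varphi\}}{R\kappa}.$$

The numerator is $\mathrm{Bin}(R,\kappa)$, so

$$0\le w\le e^v,\qquad\mathbb Ew=p^v,\qquad\mathbb Ew^2\le2.$$

Weights of injections with disjoint images are independent. Set

$$u_H=\big(\operatorname{aut}(H)\,n^vd^N\big)^{-1/2}\sum_\varphi w(\varphi)\,H[x,\varphi].$$

Define $u'_H$ in the same way from the second cloud, with independent weights.

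### B.2 Concentration of inner products

Take disjoint copies $H_1,\dots,H_t$ of members of $\mathcal H$, where $t\in\{2,4\}$. A *pairing* is a perfect matching of their half-edges in which every pair joins two different copies.

A pairing links two vertices if it matches a half-edge of one to a half-edge of the other. Call the connected components *vertex classes*. Define *edge classes* in the same way. Every class has at least two members. If there are $a$ vertex classes and $b$ edge classes, the *deficit* of the pairing is

$$s=(tv/2-a)+(tN/2-b).$$

Both summands are nonnegative integers.

**Lemma B.1.** *There are at most $(2\Delta)^{8N}(8N)^{4+6\Delta s}$ pairings of deficit $s$. A pairing has deficit zero exactly when it groups the copies in twos and is an isomorphism within each group.*

*Proof.* Call a vertex or edge *irregular* if its class has at least three members. A class of size $c\ge3$ adds $(c-2)/2\ge c/6$ to the deficit. Hence there are at most $6s$ irregular objects, and they contain at most $6\Delta s$ half-edges. The set of irregular objects can be chosen in at most $2^{8N}$ ways.

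Order the half-edges of each copy so that the stem comes first and every later half-edge shares a vertex or an edge with an earlier one, its predecessor. Reveal the partners in this order. There are at most $8N$ half-edges in all. So a stem, or a half-edge in an irregular object, has at most $8N$ possible partners.

Any other half-edge shares with its predecessor an object whose class has two members. Both of their partners lie in the other member of that class, which is already known. This leaves at most $\Delta$ choices, and the count follows.

If $s=0$, every class has two members, so the pairing carries vertices to vertices and edges to edges. By connectivity it maps each copy into a single other copy. It is an involution, so this map is an isomorphism. The converse is immediate. ∎

The same ordering enumerates all isomorphisms between two patterns in time $\Delta^{2N}\operatorname{poly}(N)$. We can therefore compute $\operatorname{aut}(H)$ and test isomorphism in time $e^{O(N)}$.

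**Lemma B.2.** *There is $\Lambda=\Lambda(\Delta)$ such that the following hold for all $H,G\in\mathcal H$ whenever $m\ge\Lambda^N$.*

1. $\mathbb E\langle u_H,u'_H\rangle\ge\frac12(p\rho)^{2N}$.
2. $0\le\mathbb E\langle u_H,u_G\rangle\le2\cdot\mathbf 1\{H=G\}+\Lambda^N/m$.
3. *Both $\langle u_H,u_G\rangle$ and $\langle u_H,u'_H\rangle$ have variance at most $\Lambda^N/m$.*

*Proof.* The first moment of an inner product involves $t=2$ patterns, and its second moment involves $t=4$. Expand the moment as a sum over *labelings*. A labeling assigns a point in $[n]$ to each vertex, injectively within each copy, and a coordinate in $[d]$ to each edge. The stems of $H_1$ and $H_2$ receive the same coordinate, and so do those of $H_3$ and $H_4$.

Now apply Fact A.1. Two half-edges have covariance $1$ or $\rho$ if they carry the same point and the same coordinate, and covariance $0$ otherwise. Injectivity rules out pairs between different vertices of one copy. So the moment is a sum of nonnegative terms, each indexed by a pairing and a labeling that is constant on its classes.

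*Positive deficit.* A pairing has at most $n^ad^b$ such labelings. The normalizing factor is at most $(n^vd^N)^{-t/2}$, and the product of the weights is at most $e^{4N}$. A pairing of deficit $s$ therefore contributes at most $e^{4N}m^{-s}$. By Lemma B.1, the total over $s\ge1$ is at most

$$e^{4N}(2\Delta)^{8N}(8N)^4\sum_{s\ge1}\Big(\frac{(8N)^{6\Delta}}m\Big)^s\le\frac{C^N}m,\tag{3}$$

where $C=C(\Delta)$, provided $m\ge2(8N)^{6\Delta}$.

*Deficit zero, first moment.* There are no such pairings if $H\ne G$, and there are $\operatorname{aut}(H)$ of them if $H=G$. Each has $(n)_vd^N$ labelings, where $(n)_v=n(n-1)\cdots(n-v+1)$. Their total contribution $\mu_0$ is

$$\frac{(n)_v}{n^v}\,\mathbb Ew^2\quad\text{for }\langle u_H,u_H\rangle,\qquad\quad\frac{(n)_v}{n^v}\,p^{2v}\rho^{2N-1}\quad\text{for }\langle u_H,u'_H\rangle.$$

We have $(n)_v/n^v\in[\frac12,1]$ for $n\ge v^2$. Together with (3), this gives claims 1 and 2.

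*Deficit zero, second moment.* Suppose first that $H_1$ is grouped with $H_3$ or $H_4$. The stems of $H_1$ and $H_2$ then lie in different classes, but they must carry the same coordinate. This saves a factor $d$ in the number of labelings, so these pairings contribute at most $C^N/d$.

Suppose instead that $H_1$ is grouped with $H_2$. At most $v^2n^{2v-1}$ assignments of points make the two groups share a point, and these contribute at most $C^N/n$. For all other assignments the weights of the two groups are independent. Since $(n)_{2v}\le(n)_v^2$, they contribute at most $\mu_0^2$.

The second moment is thus at most $\mu_0^2+3C^N/m$. The first moment is at least $\mu_0\ge0$, so claim 3 follows. ∎

### B.3 Two families of patterns

**Lemma B.3.** *For every fixed $\rho>0$ there are constants $p\in(0,1)$, $\Delta$ and $C$ with the following property. For every $\ell\ge1$ there is a family $\mathcal H$ as above with $N\le C\ell$, $D\le C^\ell$ and*
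$$D\,(p\rho)^{4N}\ge2^{10\ell}.\tag{4}$$
*All its vectors can be computed in time $O(C^\ell nd)$ if $\rho^4>0.26$, and in time $O(C^\ell(nd^3+d^C))$ otherwise.*

*Proof.* **Counting looped trees.** Suppose $\rho^4>0.26$. Call a pattern a *looped tree* if deleting its stem and its loops leaves a tree. Let $c_k$ be the number of looped trees with $k$ edges, up to isomorphism, and let

$$T(z)=\sum_kc_kz^k=z+2z^2+5z^3+\cdots.$$

A looped tree consists of a stem, any number of loops at the root, and a multiset of looped trees attached to the root by their stems. Pólya's formula for multisets gives

$$T(z)=\frac z{1-z}\exp\Big(\sum_{j\ge1}\frac{T(z^j)}j\Big).$$

If $0<z<1$ and $T(z)$ is finite, it follows that

$$\frac z{1-z}\exp\Big(\sum_{j\ge2}\frac{T(z^j)}j\Big)=T(z)e^{-T(z)}\le\frac1e.$$

Take $z=0.26$. Using only the first three coefficients of $T$, the terms $j=2,3,4$ are at least $0.03914$, $0.00607$ and $0.00115$. The left side is then at least $0.35135\,e^{0.04636}>0.368>1/e$. Hence $T(0.26)=\infty$.

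Choose $p<1$ with $\theta=(p\rho)^4>0.26$. The sequence $c_k\theta^k/k$ must be unbounded, so we can fix $k$ with $c_k\theta^k\ge2^{10}k$. A looped tree with $k$ edges has at most $k$ vertices. Hence, for some $v_0$, the set $\mathcal B$ of looped trees with $k$ edges and $v_0$ vertices satisfies $|\mathcal B|\theta^k\ge2^{10}$.

For each sequence $(B_1,\dots,B_\ell)\in\mathcal B^\ell$, attach the stem of $B_{j+1}$ to the root of $B_j$ for all $j<\ell$. The result has $v=v_0\ell$, $N=k\ell$ and degrees at most $2k$. Below the root of $B_j$, the branch containing $B_{j+1}$ is the only one with at least $v_0$ vertices. So the pattern determines the sequence. Thus $D=|\mathcal B|^\ell$, which gives (4).

**Evaluating looped trees.** Fix a pattern and a coloring. For a vertex $a$, consider the subtree below $a$, with the edge to its parent as stem. For a set of colors $S$, let $f(a,S)\in\mathbb R^d$ be the sum of the contractions of this subtree, over all maps to kept points that use exactly the colors in $S$, once each. These maps are automatically injective. Summing $f(\text{root},[v])$ over the $R$ colorings and rescaling gives $u_H$.

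Let $a_1,\dots,a_j$ be the children of $a$. To compute $f(a,S)$, sum over the point $x_i$ placed at $a$, and over the ways to divide the remaining colors into sets $S_1,\dots,S_j$. Each summand is $h_{\deg a}(x_i)$, contracted with the vectors $f(a_1,S_1),\dots,f(a_j,S_j)$ and traced along the loops at $a$.

By the definition of the Hermite tensor, a summand takes $O(1)$ inner products and vector additions, and hence time $O(d)$. There are $e^{O(\ell)}$ patterns, colorings and divisions of colors. The total time is $e^{O(\ell)}nd$.

**Counting patterns of degree three.** Now let $\rho>0$ be arbitrary. Put $p=\frac12$ and $\theta=(p\rho)^4$, and fix $k$ with $k!\,4^{-k}\theta^{3k}\ge2^{10}$.

Each permutation $\sigma$ of $[k]$ defines a block. It consists of the path $1,2,\dots,2k$, a stem at vertex $1$, and the chords $\{j,k+\sigma(j)\}$ for $j\le k$. Chain $\ell$ blocks by attaching each later stem to the last vertex of the preceding block. The result has $v=2k\ell$, $N=3k\ell$ and degrees at most three.

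The pattern, together with its distinguished Hamiltonian path, determines the $\ell$ permutations. A pattern of degree at most three has at most $2^v$ Hamiltonian paths from its root. After discarding isomorphic duplicates, we are therefore left with $D\ge(k!\,4^{-k})^\ell$ patterns. This gives (4).

**Evaluating patterns of degree three.** Fix a coloring. In time $O(nd^3)$, sum $h_2(x_i)$ and $h_3(x_i)$ over the kept points of each color. By multilinearity, it remains to contract these sums along $H$ and add over all bijections from vertices to colors.

Process the blocks from last to first, storing one vector in $\mathbb R^d$ for each set of colors used so far. Adding a block involves at most $v^{2k}$ assignments of colors. Each needs a brute-force contraction costing $O(d^{3k+1})$. The total time is $e^{O(\ell)}(nd^3+d^{3k+1})$. ∎

### B.4 Putting it together

*Proof of Proposition 2.1.* Take the family from Lemma B.3, and set $\gamma=(p\rho)^{2N}$ and $\delta=\gamma/(4D)$. The quantities $D$, $\Lambda^N$ and $1/\delta$ are all $e^{O(\ell)}$. Choose $K\ge C$ so that $3D^2\Lambda^N/\delta^2\le K^\ell$ for every $\ell\ge1$. Since $K^\ell\le m$, Lemma B.2 applies and $\Lambda^N/m\le\delta$.

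There are at most $3D^2$ inner products of the forms $\langle u_H,u_G\rangle$, $\langle u'_H,u'_G\rangle$ and $\langle u_H,u'_H\rangle$. By Chebyshev's inequality, all are within $\delta$ of their means with probability at least $1-K^\ell/m$. On this event,

$$\langle u_H,u'_H\rangle\ge\gamma/4,\qquad\|u_H\|^2\le3,\qquad|\langle u_H,u_G\rangle|\le1/D\quad(H\ne G),$$

and the last two bounds also hold for the second cloud. Consequently

$$\Big\|\sum_Hu'_Hu_H^\top\Big\|_F^2=\sum_{H,G}\langle u_H,u_G\rangle\langle u'_H,u'_G\rangle\le9D+1\le16D.$$

Let $U$ and $U'$ have columns $u_H/(2D^{1/4})$ and $u'_H/(2D^{1/4})$. Then $\|M\|_F\le1$, and (4) gives

$$\operatorname{tr}M\ge\frac{\gamma\sqrt D}{16}\ge2^{5\ell-4}\ge2^\ell.\qquad∎$$

## C Testing Pairs in Large Dimension

Let $\ell_0=\lceil2\log_2\log n\rceil$ and $d_0=K^{\ell_0}\log^2n$. Then $2^{\ell_0}\ge\log^2n$, and $d_0$ is polylogarithmic in $n$.

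**Lemma C.1.** *Suppose $d\ge d_0$. After preprocessing in time $\widetilde O(W)$, one can answer any query "is $\pi(i)=j$?" in time $\widetilde O(1)$. With high probability, all $n^2$ answers are correct.*

*Proof.* Run Proposition 2.1 with $\ell=\ell_0$ a total of $L=\lceil3(1-p)^{-4}\log n\rceil$ times, with fresh randomness each time. In each run, store $U^\top x_i$ and $U'^\top y_j$ for all $i$ and $j$. This takes time $\widetilde O(W)$, and afterwards any score $y_j^\top Mx_i$ costs $O(D)=\widetilde O(1)$.

Say that a run *rejects* $(i,j)$ if it keeps neither $x_i$ nor $y_j$, and

$$y_j^\top Mx_i<\tfrac\rho2\log^2n.$$

Answer yes exactly when no run rejects the pair.

For the analysis, recall that $\pi=\mathrm{id}$. Call a run *clean* for $(i,j)$ if it keeps none of $x_i,y_i,x_j,y_j$. We use three events.

*Every run satisfies (2).* This fails with probability at most $LK^{\ell_0}/m=O(1/\log n)$.

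*Every pair has a clean run.* This fails with probability at most $n^2(1-(1-p)^4)^L\le1/n$.

*Clean scores are accurate.* Fix a pair and a run. Condition on the choice of kept points, and suppose it makes the run clean. Then $M$ is independent of $(x_i,y_j)$. Given any $M$ satisfying (2), the score is a Gaussian polynomial of degree two. Its mean is $\rho\operatorname{tr}M\cdot\mathbf 1\{i=j\}$, and its variance is at most $2\|M\|_F^2\le2$. By Fact A.2 with $q=4\log n$, it is within $O(\log n)$ of this mean except with probability $n^{-4}$. A union bound covers all pairs and runs.

Suppose all three events hold. If $i\ne j$, a clean run has score $O(\log n)$ and rejects the pair. If $i=j$, only a clean run could reject the pair, and its score is at least $\rho\log^2n-O(\log n)$. So no run rejects it. ∎

## D Finding the Rotation in Small Dimension

**Lemma D.1.** *Suppose $1\ll d<d_0$. In time $\widetilde O(n)$ one can compute $\widehat Q$ with $\|\widehat Q-Q\|_{\rm op}=o(1)$ with high probability.*

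*Proof.* Run Proposition 2.1 with the largest $\ell$ such that $K^\ell\le\sqrt d$. Let $c=1/(3\log_2K)$. For large $d$, with probability at least $1-d^{-1/2}$,

$$\|M\|_F\le1,\qquad\tau:=\operatorname{tr}M\ge d^c.$$

Fix $k=\lceil5/c\rceil$ and $r=k+1$. For $I\subseteq[n]$ put

$$S_I=n^{-1/2}\sum_{i\in I}h_r(x_i),\qquad S'_I=n^{-1/2}\sum_{i\in I}h_r(y_i).$$

For $d\times d$ matrices $A_1,\dots,A_r$, let $A=A_1\otimes\cdots\otimes A_r$ and define

$$F(A_1,\dots,A_r)=\langle S'_{[n]},AS_{[n]}\rangle.$$

The algorithm computes the matrix $Z$ determined by $\langle Z,B\rangle=F(M,\dots,M,B)$ for all $B$. It outputs $\widehat Q=\sqrt d\,Z/\|Z\|_F$. This does not use $\pi$, and it takes time $n\operatorname{poly}(d)=\widetilde O(n)$.

Because $M$ depends on the data, we control $F$ uniformly over arguments of Frobenius norm at most one. For these, $\|A\|_F\le1$. Expand $F$ as a sum over pairs $(x_i,y_j)$, and write $F=F_=+F_{\ne}$ according to whether $i=j$.

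**Matched terms.** We have $F_==\langle A,\Gamma\rangle$, where $\Gamma=\frac1n\sum_ih_r(y_i)\otimes h_r(x_i)$. Since $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2=O(d^{2r}/n)=o(1)$, with high probability $F_==\langle A,\mathbb E\Gamma\rangle+o(1)$ uniformly. By Fact A.1,

$$\langle A,\mathbb E\Gamma\rangle=\rho^r\sum_\sigma\ \prod_{\text{cycles }(j_1\cdots j_t)\text{ of }\sigma}\operatorname{tr}(A_{j_1}\cdots A_{j_t}),$$

where $\sigma$ ranges over the permutations of $[r]$.

Take the arguments $M,\dots,M,ba^\top$, with $a$ and $b$ unit vectors. A cycle of length at least two contributes at most $1$ in absolute value, and so does the fixed point $r$. Every other fixed point contributes $\tau$. A permutation other than the identity fixes at most $k-1$ of the first $k$ indices. Therefore

$$F_==\rho^r\tau^k\langle a,b\rangle+O(\tau^{k-1}).\tag{5}$$

**Unmatched terms.** Let $q=4rd^2$. For a fixed tensor $B$, the variable $\xi=\langle h_r(x_1),B\rangle$ is centered and satisfies $\|\xi\|_2\le\sqrt{r!}\,\|B\|_F$. Facts A.2 and A.3 give, for every fixed $I$,

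$$\|\langle S_I,B\rangle\|_q\le Cq\big(1+n^{1/q-1/2}q^{r/2}\big)\|\xi\|_2\le C_1q\|B\|_F.$$

The last step holds because $q\ge4$ is polylogarithmic in $n$. The same bound holds for $S'_I$.

The tensors $S_I$ and $S'_{I^c}$ are independent. Apply the bound first conditionally on $S_I$, and then to each row $A_{j\cdot}$ of $A$, using the triangle inequality in $L^{q/2}$. This gives

$$\|\langle S'_{I^c},AS_I\rangle\|_q\le C_1q\,\big\|\,\|AS_I\|_F\big\|_q\le C_1q\Big(\sum_j\|\langle A_{j\cdot},S_I\rangle\|_q^2\Big)^{1/2}\le C_1^2q^2.$$

For a uniformly random subset $I$, we have $F_{\ne}=4\,\mathbb E_I\langle S'_{I^c},AS_I\rangle$. Hence $\|F_{\ne}\|_q\le4C_1^2q^2$. For fixed arguments, it follows that $|F_{\ne}|\le4eC_1^2q^2$ except with probability $e^{-q}$.

The Frobenius unit sphere has a $\frac12$-net of size at most $5^{d^2}$. Since $5^{rd^2}e^{-q}=o(1)$, with high probability the bound holds for all $r$-tuples from the net. By multilinearity, the supremum over all arguments is at most $2^r$ times the maximum over the net. So $F_{\ne}=O(d^4)$ uniformly.

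**Conclusion.** Combining this with (5) and $\tau^k\ge d^5$ gives

$$\Big\|\frac Z{\rho^r\tau^k}-I_d\Big\|_{\rm op}=O\Big(\frac1\tau+\frac1d\Big)=o(1).$$

In particular $\|Z\|_F=(1+o(1))\rho^r\tau^k\sqrt d$, and the claim follows. ∎

## E Matching All the Points

We return to general $\pi$ and $Q$.

### E.1 Hashing

**Lemma E.1.** *Let $\log n\ll d\ll n$ and fix $\varepsilon>0$. Suppose we are given $\widehat Q$ as in Theorem 1.2, possibly depending on the data. Then with high probability one can recover $\pi$ in time $\widetilde O(nd)+O(n^{2/(1+\rho)+\varepsilon})$.*

*Proof.* **Reducing the dimension.** By Fact A.4(a) and $d\gg\log n$, with high probability all points have squared length $(1+o(1))d$, and

$$\langle Qx_i,y_j\rangle=\big(\rho\,\mathbf 1\{j=\pi(i)\}+o(1)\big)d\qquad\text{uniformly in }i,j.$$

Replacing $Q$ by $\widehat Q$ changes these quantities by $o(d)$, however $\widehat Q$ depends on the data.

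Draw a fresh standard Gaussian matrix $P$ with $\lceil\log^2n\rceil$ rows. Let $a_i$ and $b_j$ be the unit vectors along $P\widehat Qx_i$ and $Py_j$. We compute them in time $\widetilde O(nd)$ by forming $P\widehat Q$ first. By Fact A.4(a) again, with high probability

$$\langle a_i,b_j\rangle=\rho\,\mathbf 1\{j=\pi(i)\}+o(1)\qquad\text{uniformly in }i,j.\tag{6}$$

We condition on vectors satisfying (6).

**One hash function.** For a constant $B$, draw standard Gaussian vectors $g_1,\dots,g_B$, and hash $a$ to $\arg\max_k\langle g_k,a\rangle$. Two unit vectors with inner product $z$ collide with a probability $f_B(z)$. This function is continuous in $z$, and $f_B(0)=1/B$.

Let $t=\sqrt{2\log B}$, and let $g,g'$ be standard Gaussians with correlation $\rho$. Both exceed $t$ if $(g+g')/2>t+1$ and $|g-g'|/2<1$. These two events are independent, so

$$\Pr[g>t,\ g'>t]\ge e^{-(1+o(1))t^2/(1+\rho)}\qquad\text{as }B\to\infty.$$

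For large $B$, the other $2(B-1)$ projections are all below $t$ with probability at least $\frac12$. Summing over the $B$ possible maximizers gives $f_B(\rho)\ge B^{-\lambda-o(1)}$, where $\lambda=\frac{1-\rho}{1+\rho}$. Fix $B$ with $f_B(\rho)>B^{-\lambda-\varepsilon/3}$.

**Many tables.** Form a key from $\lceil\log_Bn\rceil$ independent hashes. By (6) and continuity, a true pair shares a key with probability $\Omega(n^{-\lambda-\varepsilon/3})$. A false pair does so with probability at most $n^{-1+o(1)}$.

Build $\lceil n^{\lambda+\varepsilon/2}\rceil$ independent tables, and output the colliding pairs with $\langle a_i,b_j\rangle\ge\rho/2$. By (6), no false pair is output. Each true pair is missed with probability $\exp(-\Omega(n^{\varepsilon/6}))$.

The expected time is $n^{1+\lambda+\varepsilon/2+o(1)}$. By Markov's inequality, stopping after $n^{1+\lambda+\varepsilon}$ steps adds $o(1)$ to the failure probability. Finally, $1+\lambda=2/(1+\rho)$. ∎

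### E.2 Putting it together

*Proof of Theorems 1.1, 1.2 and 1.3.* By the definition of $W$, it suffices to find the rotation in time $\widetilde O(W)$ and the permutation in time $\widetilde O(W)+O(n^{2/(1+\rho)+\varepsilon})$.

**The rotation.** Let $1\ll d\ll n$. If $d<d_0$, use Lemma D.1, whose output has $d^2\le nd$ entries.

Otherwise let $n_0=\min(n,\lceil d\log n\rceil)$. Query Lemma C.1 on all pairs in $[n_0]\times[n]$. The total time is $\widetilde O(W+nn_0)=\widetilde O(W)$, and with high probability we learn $\pi(1),\dots,\pi(n_0)$. Return

$$\widehat Q=\frac1{\rho n_0}\sum_{i\le n_0}y_{\pi(i)}x_i^\top$$

as the product of a $d\times n_0$ matrix and an $n_0\times d$ matrix.

The vectors $(x_i,y_{\pi(i)})\in\mathbb R^{2d}$ are independent Gaussians. Their covariance has norm at most $2$ and off-diagonal block $\rho Q$. Fact A.4(b) gives $\|\widehat Q-Q\|_{\rm op}=O(\sqrt{d/n_0})=o(1)$ with high probability.

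**The permutation.** Let $d\gg\log n$. If $d\ge n/\log n$, query Lemma C.1 on all pairs, in total time $\widetilde O(W+n^2)=\widetilde O(W)$. If $d<n/\log n$, compute $\widehat Q$ as above and apply Lemma E.1. ∎
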